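\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Deconvolution of spherical data when the unknown noise\\ has arbitrarily dependent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an unknown sphere of $\R^d$, and of a smooth positive density on it, from observations with additive noise of unknown law. Earlier solutions rely on independence between coordinates of the noise. We show that this can be replaced by the usual condition that the characteristic function of the noise has no real zero. The radius is then identifiable, and so is the density if it is symmetric or if the noise has moments of all orders. For symmetric densities, or for noise with exponential tails, we estimate the radius at the exact rate $n^{-1/2}$ and the density with the sharp minimax constant, in every dimension. Without symmetry, we prove for $d=2$ that no bound on a polynomial moment of the noise allows uniformly consistent estimation. The proofs treat the characteristic function of the signal as the first Dirichlet eigenfunction of a domain cut out by its own complex zeros.
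\end{abstract}

\section{Introduction}

This paper is about recovering a sphere, and a distribution on it, from randomly perturbed points. For $d\geq2$, one observes
\begin{equation}\label{eq:model}
Y_i=C^\star+R^\star U_i+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
The directions $U_i$ are i.i.d.\ on the unit sphere $\Sp$ of $\R^d$, with density $f^\star$ with respect to the uniform probability $\sigma$. The errors $\varepsilon_i$ are i.i.d.\ with law $\Q^\star$ and independent of the directions. The center $C^\star$, the radius $R^\star>0$, the density $f^\star$ and the law $\Q^\star$ are all unknown. We do not assume that the noise is small or symmetric, and we impose no dependence structure on its coordinates.

With Gaussian noise, spheres and more general algebraic sets can be fitted by correcting empirical moments, see \cite{UM,GMSS}. Goldenshluger \cite{Go} studied the estimation of $f^\star$ when $d=2$ and both the circle and the noise law are known.

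Gassiat, Le Corff and Leh\'ericy \cite{GLL} discovered that the noise law need not be known if the noise splits into two independent blocks of coordinates. Capitao-Miniconi and Gassiat \cite{CMG} developed this idea for model \eqref{eq:model}. For noise with independent coordinates, they obtain the rate $n^{-1/2+\delta}$ for the radius and, when $d=2$, a logarithmic rate for the density. They leave open the exact parametric rate and the rate for the density when $d>2$. General supports are studied in \cite{CMGL}, again with independent blocks.

In these three works, independence is what separates the signal from the noise. It singles out a coordinate system in a problem that has none. It also excludes correlated Gaussian errors, multivariate Laplace or Student errors, and isotropic Gaussian errors with a random variance. Our aim is to do without it. The results are the following.
\begin{itemize}
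\item Suppose that the characteristic function of the noise has no real zero. For a symmetric signal, the squared radius is the bottom of the Dirichlet spectrum of a domain read from the law of $Y_1$ (Theorem \ref{theo:sym}). For a smooth positive density, the radius is always identifiable, and the whole model is identifiable up to translation if the noise has all its moments (Theorem \ref{theo:ident}). The latter result extends to ellipsoids.
\item The radius and the center can be estimated at the rate $n^{-1/2}$ (Theorem \ref{theo:radius}). We need an exponential moment of the noise in general. For a symmetric density, a moment of any positive order is enough for the radius.
\item In every dimension, the density can be estimated adaptively over Sobolev balls with the exact minimax constant. Knowing the noise and the sphere would not improve this constant in the worst case (Theorem \ref{theo:density}).
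\item The two regimes really differ. When $d=2$ and any asymmetry is allowed, the minimax risk for the radius under a polynomial moment bound does not tend to zero (Theorem \ref{theo:heavy}).
\end{itemize}

It is observed in \cite{CMG} that the characteristic function of the signal is an eigenfunction of the Laplacian. We add a boundary condition to this equation: the zeros of that function survive convolution with any noise. For an asymmetric density, the real zeros typically have codimension two and bound nothing. We therefore work between two consecutive sheets of complex zeros. The main step is to show that the resulting non-self-adjoint Dirichlet problem still behaves like a ground state problem.

Several ingredients come from other fields. Zeros of Fourier transforms have long been used for blind deconvolution of images \cite{Ca,LB}. For indicators of smooth convex bodies, sheets of complex zeros were described by Kobayashi \cite{Ko}, see also Bianchi \cite{Bi}. Lemma \ref{lem:sheets} is an analogue of their result. Dividing by a positive solution is a classical device for Schr\"odinger operators, and the uniqueness argument in Theorem \ref{theo:sym} adapts the Liouville theorem of \cite{BCN}.

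Section \ref{sec:ident} contains the identifiability results and defines the estimators, whose risks are studied in Section \ref{sec:rates}. Section \ref{sec:heavy} gives the impossibility result, and Section \ref{sec:discu} discusses limitations. Lemmas and propositions are proved in Section \ref{sec:proofs}, with the classical facts listed in Section \ref{sec:Bessel}.

\section{Identifiability and estimation method}\label{sec:ident}

\subsection{Preliminaries: zeros of the characteristic function}

The product $z\cdot z'$ is bilinear on $\C^d$. We write $\Phi_\Q$ and $\Phi_Y$ for the characteristic functions of $\Q$ and $Y_1$, and $\mathbb P_{C,R,f,\Q}$ for the law of $Y_1$ under the indicated parameters. For $g\in L^2(\sigma)$, put
$$\Psi_g(z)=\int_\Sp e^{iz\cdot x}g(x)\,d\sigma(x),\qquad z\in\C^d.$$
Then $\Delta\Psi_g+\Psi_g=0$ and
\begin{equation}\label{eq:factor}
\Phi_Y(t)=e^{it\cdot C^\star}\,\Psi_{f^\star}(R^\star t)\,\Phi_{\Q^\star}(t).
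\end{equation}
The symbol $\|\cdot\|$ denotes an $L^2$ norm, and $\Pi_l$ is the projection on spherical harmonics of degree $l$. The Sobolev space $H^\beta$ on $\Sp$ has squared norm $\sum_l(1\vee l)^{2\beta}\|\Pi_lg\|^2$. It embeds in the continuous functions when $\beta>(d-1)/2$. We use two assumptions, on a noise law $\Q$ and on a density $f$.
\begin{itemize}
\item[(H1)] $\Phi_\Q$ has no zero in $\R^d$.
\item[(H2)] $f$ is positive and belongs to $H^{\beta_0}$ for some $\beta_0>(d-1)/2$.
\end{itemize}
All infinitely divisible laws and all mixtures of centered Gaussian laws satisfy (H1). Some condition on the noise is needed, since a noise carried by a second sphere could be exchanged with the signal.

Let $W_\beta(L)=\{g:\sum_{l\geq1}l^{2\beta}\|\Pi_lg\|^2\leq L^2\}$. For $\beta_0>(d-1)/2$, $L_0>0$, $m\in(0,1)$ and $\Lambda\geq0$, let $\F$ be the set of probability densities $f$ such that
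$$f\in W_{\beta_0}(L_0),\qquad f\geq m,\qquad \left|\log\frac{f(\theta)}{f(-\theta)}\right|\leq\Lambda\quad(\theta\in\Sp).$$
This set is compact in $H^\beta$ for $(d-1)/2<\beta<\beta_0$, and we give it this topology. Every density satisfying (H2) lies in such a class. The value $\Lambda=0$ corresponds to symmetric, that is even, densities.

We call \emph{sheet} a set $\{\rho(\theta)\theta:\theta\in\Sp\}\subset\C^d$, where $\rho$ is a complex-valued real-analytic function with $\re\rho>0$ and $\rho(-\theta)=\overline{\rho(\theta)}$. Since $\im\rho$ is odd and $\Sp$ is connected, \emph{every sheet contains a real point}. Put $\omega=(d-1)\pi/4$ and
$$r_k(\theta)=\omega+\Big(k+\frac12\Big)\pi+\frac i2\log\frac{f(\theta)}{f(-\theta)}.$$

\begin{lemma}\label{lem:sheets}
For $k$ large enough depending on $\F$, for all $f\in\F$ and $\theta\in\Sp$, the function $r\mapsto\Psi_f(r\theta)$ has exactly one zero $\rho_k(\theta)$ in the disc $|r-r_k(\theta)|\leq1$, and this zero is simple. The set $\Sigma_k(f)=\{\rho_k(\theta)\theta:\theta\in\Sp\}$ is a sheet, contained in $\R^d$ if $f$ is even. As $k\to\infty$, uniformly in $f$ and $\theta$,
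$$\rho_k-r_k=o(1),\qquad\nabla\rho_k=o(k).$$
In any horizontal strip of the $r$-plane, all zeros with large enough real part are of this form.
\end{lemma}

The next result says that two consecutive sheets determine the signal.

\begin{proposition}\label{prop:two}
Let $k$ be large enough depending on $\F$. Let $f\in\F$, let $g\in L^2(\sigma)$ be a probability density, and let $0<\varrho\leq1$. If $z\mapsto\Psi_g(\varrho z)$ vanishes on $\Sigma_k(f)\cup\Sigma_{k+1}(f)$, then $\varrho=1$ and $g=f$.
\end{proposition}

These statements are proved in Sections \ref{subsec:sheets} and \ref{subsec:two}.

\subsection{Identifiability theorems}

Once the radius and the law of $U_1$ are identified, \eqref{eq:factor} determines the law of $C^\star+\varepsilon_1$, because the characteristic function of $U_1$ is nonzero on a dense set. We start with symmetric signals, for which no smoothness is required.

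\begin{theorem}\label{theo:sym}
Assume that $\Q^\star$ satisfies (H1) and that $U_1$ and $-U_1$ have the same law, possibly singular. Let $\Omega$ be the connected component of the origin in $\{t\in\R^d:\Phi_Y(t)\neq0\}$. Then
$$(R^\star)^2=\inf\left\{\int_\Omega|\nabla\varphi|^2:\ \varphi\in H^1_0(\Omega),\ \int_\Omega\varphi^2=1\right\}.$$
If two such models give the same law to $Y_1$, and if $U_1$ has a density in $L^2(\sigma)$ in one of them, then they give the same law to $U_1$.
\end{theorem}

\begin{proof}
Write $R=R^\star$, and let $\psi$ be the characteristic function of $RU_1$. It is real, bounded and Lipschitz. It is positive on $\Omega$, vanishes on $\partial\Omega$, and solves $\Delta\psi+R^2\psi=0$. For $\varphi\in H_0^1(\Omega)$,
\begin{equation}\label{eq:gs}
\mathfrak q(\varphi):=\int_\Omega\big(|\nabla\varphi|^2-R^2\varphi^2\big)\geq\int_\Omega\psi^2|\nabla(\varphi/\psi)|^2.
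\end{equation}
Indeed, integration by parts gives equality for $\varphi\in C_c^\infty(\Omega)$, and Fatou's lemma gives the general case. For $\delta>0$, the function $\varphi_\delta=e^{-\delta|t|}\psi$ belongs to $H^1_0(\Omega)$. Testing the equation against the Lipschitz function $e^{-2\delta|t|}\psi1_\Omega$ gives $\mathfrak q(\varphi_\delta)=\delta^2\int_\Omega\varphi_\delta^2$. Letting $\delta\to0$ proves the formula.

A second model with the same $\Phi_Y$ thus has the same radius. Let $\widetilde\psi=\Psi_g(R\,\cdot)$ be the characteristic function of its centered signal, with $g\in L^2(\sigma)$. The Fourier transform of $e^{-2\delta|t|}$ is a multiple of $\delta(4\delta^2+|x|^2)^{-(d+1)/2}$, whose integral over a sphere of radius $R$ through the origin is $O(1/\delta)$. By Schur's test, $\int e^{-2\delta|t|}\widetilde\psi^2=O(1/\delta)$. Hence \eqref{eq:gs} gives
$$\int_\Omega\psi^2\big|\nabla(e^{-\delta|t|}\widetilde\psi/\psi)\big|^2\leq\delta^2\int_\Omega e^{-2\delta|t|}\widetilde\psi^2=O(\delta).$$
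By Fatou's lemma, $\widetilde\psi/\psi$ is constant on $\Omega$. It equals $1$ at the origin, and both functions are entire.
\end{proof}

\begin{theorem}\label{theo:ident}
Assume that $\Q,\Q^\star$ satisfy (H1), that $f,f^\star$ satisfy (H2), and that $\mathbb P_{C,R,f,\Q}=\mathbb P_{C^\star,R^\star,f^\star,\Q^\star}$. Then $R=R^\star$. If moreover $f^\star$ is even or $\Q^\star$ has finite moments of all orders, then $f=f^\star$ and $\delta_C*\Q=\delta_{C^\star}*\Q^\star$.
\end{theorem}

\begin{proof}
By (H1), $\Phi_Y$ has the same real zeros as $\Psi_f(R\,\cdot)$. Consider the set of their norms. By Lemma \ref{lem:sheets}, apart from a bounded part, it is covered by intervals of length $o(1)$ around the points $(\omega+(k+\frac12)\pi)/R$. It meets each of these intervals, because sheets have real points. The upper limit of the lengths of its gaps is thus $\pi/R$, and $R=R^\star$.

It follows that $\Psi_f=u\Psi_{f^\star}$ on $\R^d$, where $u$ is a quotient of zero-free characteristic functions. By Proposition \ref{prop:two}, it suffices to show that $\Psi_f$ vanishes on $\Sigma_k(f^\star)$ for all large $k$. This is clear if $f^\star$ is even, as the sheets are then real.

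If $\Q^\star$ has all its moments, so have $Y_1$ and $\Q$, and $u$ is $C^\infty$. Let $t_0=\rho_k(\theta_0)\theta_0$ be a real point of $\Sigma_k(f^\star)$, and let $u_j$ be the Taylor polynomial of $u$ of degree $j$ at $t_0$. The entire function $\Psi_f-u_j\Psi_{f^\star}$ is $O(|z-t_0|^{j+1})$ for real $z$, hence also for complex $z$. On the sheet it equals $\Psi_f$. So the real-analytic function $\theta\mapsto\Psi_f(\rho_k(\theta)\theta)$ vanishes to infinite order at $\theta_0$, and therefore everywhere.
\end{proof}

Unlike independence of the coordinates, (H1) is invariant under linear changes of variables. This allows us to treat ellipsoids.

\begin{corollary}
Let $Y=C+BU+\varepsilon$, with $B$ symmetric positive definite and $U$ independent of $\varepsilon$. Among models where the density of $U$ satisfies (H2) and the noise satisfies (H1) and has all its moments, the law of $Y$ determines $B$, the law of $U$ and the law of $C+\varepsilon$.
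\end{corollary}

\begin{proof}
Take two such models $(B,f)$ and $(B^\star,f^\star)$, and put $D=B(B^\star)^{-1}$. The last argument shows that $\Psi_f(Dz)$ vanishes on $\Sigma_k(f^\star)$ for large $k$. Thus, for each $\theta$, the function $r\mapsto\Psi_f(rD\theta/|D\theta|)$ has a sequence of zeros in a horizontal strip whose consecutive differences tend to $\pi|D\theta|$. Lemma \ref{lem:sheets} forces $|D\theta|\geq1$, that is, $|Bx|\geq|B^\star x|$ for all $x$. Exchanging the models gives $B=B^\star$, and Proposition \ref{prop:two} applies.
\end{proof}

\subsection{Estimation method and stability}\label{subsec:method}

Fix $\F$ and $I=[R_{\min},R_{\max}]$, with $0<R_{\min}<R_{\max}$. We use frequencies in
$$K=\{z\in\C^d:|\re z|\leq T,\ |\im z|\leq\tau\}.$$
For $p,a>0$, $E>1$ and $c\in(0,1)$, define
\begin{align*}
\cQ_{\rm pol}&=\Big\{\Q:\int|x|^p\,d\Q\leq E,\ \inf_{t\in\R^d,\,|t|\leq T}|\Phi_\Q(t)|\geq c\Big\},\\
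\cQ_{\exp}&=\Big\{\Q:\int e^{a|x|}\,d\Q\leq E,\ \inf_{t\in\R^d,\,|t|\leq T}|\Phi_\Q(t)|\geq c\Big\}.
\end{align*}
Whatever $T$, a law satisfying (H1) meets the second constraint for some $c$. We consider two settings for the class $\cQ$ of noise laws.
\begin{itemize}
\item[(S)] \emph{Symmetric densities.} $\Lambda=0$, $\tau=0$ and $\cQ=\cQ_{\rm pol}$.
\item[(G)] \emph{General densities.} $\Lambda/R_{\min}<2\tau<a$, and $\cQ$ is a weakly closed set of laws such that $\int e^{a|x|}d\Q\leq E$ and $\Phi_\Q$ vanishes identically on no sheet contained in $K$.
\end{itemize}
The main example in (G) is $\cQ_{\exp}$, which qualifies because sheets have real points. Another is the set of all product laws with $\int e^{a|x|}d\Q\leq E$, whether or not they satisfy (H1). Indeed, the $j$-th factor of $\Phi_\Q(\rho(\theta)\theta)$ is then real-analytic in $\theta$ and equals $1$ when $\theta_j=0$.

We look for the largest sphere whose zeros are approximate zeros of the empirical characteristic function. Let $\overline Y$ be the sample mean, and set
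$$M_n(f,R)=\sup\Big\{\Big|\frac1n\sum_{j=1}^ne^{iz\cdot(Y_j-\overline Y)}\Big|:\ z\in K,\ \Psi_f(Rz)=0\Big\}.$$
Choose $(\widehat f,\widehat R)\in\F\times I$ such that
\begin{equation}\label{eq:est}
M_n(\widehat f,\widehat R)-\frac{\widehat R}{\log n}\leq\inf_{(f,R)\in\F\times I}\Big\{M_n(f,R)-\frac R{\log n}\Big\}+\frac1n.
\end{equation}
Since $M_n$ is upper semicontinuous, the choice can be made measurably in a fixed countable dense set. The preference for large radii is needed: for the uniform density in $\R^3$, the zeros of $\Psi_f(R^\star\cdot/2)$ are among those of $\Psi_f(R^\star\cdot)$.

The population criterion is
$$M(f,R)=\sup\big\{|\Psi_{f^\star}(R^\star z)\Phi_{\Q^\star}(z)|:\ z\in K,\ \Psi_f(Rz)=0\big\}.$$
All our upper bounds come from the following Lipschitz inequality, proved in Section \ref{subsec:stab}.

\begin{proposition}\label{prop:stab}
There is $T_0$, depending only on $\F$, $R_{\min}$ and $\tau$, with the following property. In setting (S) or (G), with $T\geq T_0$, there are $\delta,c_1>0$ such that for all $f,f^\star\in\F$, $\Q^\star\in\cQ$ and $R,R^\star\in I$ with $R\geq R^\star-\delta$,
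$$|R-R^\star|\leq c_1M(f,R),\qquad\|\Pi_l(f-f^\star)\|\leq c_1^{l+1}\,l!\,M(f,R)\quad(l\geq0).$$
\end{proposition}

\section{Convergence rates of the estimators}\label{sec:rates}

Throughout this section we are in setting (S) or (G), with $T\geq T_0$. Constants, including those hidden in $\lesssim$, depend only on $\F$, $I$, $K$ and $\cQ$ unless otherwise stated.

\subsection{The estimators of the radius and of the center}

Define $\widehat C=\overline Y-\widehat R\int x\widehat f(x)\,d\sigma(x)$.

\begin{theorem}\label{theo:radius}
There is $c_2$ such that for all $n\geq2$, $C^\star\in\R^d$, $R^\star\in I$, $f^\star\in\F$, $\Q^\star\in\cQ$ and $l\geq0$,
$$\E|\widehat R-R^\star|^2\leq\frac{c_2}n,\qquad\E\|\Pi_l(\widehat f-f^\star)\|^2\leq\frac{c_2^{l+1}(l!)^2}n.$$
If the noise is centered, then $\E|\widehat C-C^\star|^2\leq c_2(1+\E|\varepsilon_1|^2)/n$.
\end{theorem}

For instance, the radius is estimated at the parametric rate when $f^\star$ is even and the noise is multivariate Cauchy.

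\begin{proof}
By translation invariance we take $C^\star=0$. Since $\F$ and $I$ are bounded, we may assume $n$ large. Put
$$Z_n=\sup_{z\in K}\Big|\frac1n\sum_{j=1}^ne^{iz\cdot Y_j}-\Phi_Y(z)\Big|.$$
We claim that $\E Z_n^q\lesssim n^{-q/2}$ for some $q>2$.

In setting (G), choose $q>2$ and $\tau'>\tau$ with $q\tau'\leq a$. By subharmonicity, $Z_n^q$ is at most a constant times the integral of the $q$-th power of the error over the $(\tau'-\tau)$-neighborhood of $K$. The Marcinkiewicz--Zygmund inequality at each point gives the claim.

In setting (S), we have $|e^{it\cdot y}-e^{it'\cdot y}|\leq2|t-t'|^\gamma|y|^\gamma$ with $\gamma=1\wedge(p/2)$. The $L^2$ bracketing numbers of this bounded class of functions are therefore polynomial, and $\E Z_n\lesssim n^{-1/2}$ by \cite[Corollary 19.35]{vdV}. The bounded differences inequality gives the higher moments.

For a small constant $c_0$, consider the event on which $Z_n\leq c_0/\log n$ and, in setting (G), $|\overline Y-\E Y_1|\leq1$. Its complement has probability $O(1/n)$. On this event, $b^{-1}\leq|e^{-iz\cdot\overline Y}|\leq b$ on $K$ for a constant $b$. Hence $M_n(f^\star,R^\star)\leq bZ_n$ and $M(\widehat f,\widehat R)\leq bM_n(\widehat f,\widehat R)+Z_n$. By \eqref{eq:est},
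$$0\leq M_n(\widehat f,\widehat R)\leq bZ_n+\frac1n+\frac{\widehat R-R^\star}{\log n}.$$
If $bc_0<\delta$, this first shows that $\widehat R\geq R^\star-\delta$. Proposition \ref{prop:stab} then bounds the last term by $c_1M(\widehat f,\widehat R)/\log n$, so that $M(\widehat f,\widehat R)\lesssim Z_n+1/n$. Applying the proposition again gives the first two bounds. The third follows from the case $l=1$ and from $\E Y_1=C^\star+R^\star\int xf^\star d\sigma$.
\end{proof}

\subsection{The estimator of the density}

Set
$$N=\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor,\qquad\widehat f_N=\sum_{l\leq N}\Pi_l\widehat f,\qquad v_n=L^2\Big(\frac{2\log\log n}{\log n}\Big)^{2\beta}.$$
The estimator $\widehat f_N$ depends on neither $\beta$ nor $L$.

\begin{theorem}\label{theo:density}
Let $d\geq2$, $\beta>\beta_0$ and $L>0$. Then
\begin{equation}\label{eq:upper}
\sup_{C\in\R^d,\,R\in I,\,\Q\in\cQ}\ \sup_{f\in\F\cap W_\beta(L)}\E_{C,R,f,\Q}\|\widehat f_N-f\|^2\leq v_n(1+o(1)).
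\end{equation}
If $\cQ$ is $\cQ_{\rm pol}$ or $\cQ_{\exp}$, then for every $C$ and $R$,
\begin{equation}\label{eq:lower}
\sup_{\Q\in\cQ}\ \inf_{\widetilde f}\ \sup_{f\in\F\cap W_\beta(L)}\E_{C,R,f,\Q}\|\widetilde f-f\|^2\geq v_n(1-o(1)),
\end{equation}
where the estimator $\widetilde f$ may depend on $C$, $R$ and $\Q$.
\end{theorem}

For $d=2$, the upper bound of \cite{CMG} exceeds the Gaussian minimax risk of \cite{Go} by a factor arbitrarily close to $2^{2\beta}$. The noise laws used to prove \eqref{eq:lower} have independent coordinates, so this factor cannot be removed in the setting of \cite{CMG} either.

\begin{proof}
By Theorem \ref{theo:radius}, the risk is at most $(N+1)c_2^{N+1}(N!)^2/n+L^2N^{-2\beta}$, where we take $c_2\geq1$. The first term is at most
$$\exp\Big\{-(1+o(1))\frac{\log n\,\log\log\log n}{\log\log n}\Big\}=o(v_n),$$
which proves \eqref{eq:upper}.

For \eqref{eq:lower}, take $C=0$ and fix an integer $j\geq2$. Below, $b$ denotes constants independent of $l$ and $n$. Let $\varphi$ have Fourier transform $\exp(-\sum_it_i^{2j})$. Shifting each contour in the inversion formula by $\pm i$ shows that the derivatives of $\varphi$ of order $l$ are bounded by
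\begin{equation}\label{eq:deriv}
b^{l+1}\,l^{l/(2j)}\,e^{-|x|_1},\qquad\text{where }|x|_1=\textstyle\sum_i|x_i|.
\end{equation}
By Leibniz's rule, $\varphi^2$ satisfies the same bound with $e^{-2|x|_1}$. The density $q$ proportional to $\varphi^2*e^{-|\cdot|_1}$ therefore satisfies \eqref{eq:deriv}, and also $q(x)\geq b^{-1}e^{-|x|_1}$. For a fixed small $\epsilon$, the law with density $q_\epsilon=\epsilon^{-d}q(\cdot/\epsilon)$ belongs to $\cQ$.

Let $l$ be even, let $P$ be a real spherical harmonic of degree $l$ and norm $1$, and put $f_\pm=1\pm Ll^{-\beta}P$. These functions are even and tend to $1$ in $H^{\beta_0}$, so they belong to $\F\cap W_\beta(L)$ for large $l$. The densities $p_\pm$ of $Y_1$ satisfy
$$p_+(y)-p_-(y)=2Ll^{-\beta}\int q_\epsilon(y-Rx)P(x)\,d\sigma(x).$$
Since $P$ is orthogonal to polynomials of degree less than $l$, Taylor's formula gives
$$|p_+(y)-p_-(y)|\leq\frac{b^{l+1}l^{l/(2j)}}{l!}e^{-|y|_1/\epsilon}.$$
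Also $p_-(y)\geq b^{-1}e^{-|y|_1/\epsilon}$, so that $\chi^2(p_+,p_-)\leq b^{l+1}l^{-(2-1/j)l}$. Choose $l\sim\log n/((2-2/j)\log\log n)$. Then $n\chi^2\to0$, and the total variation distance between the laws of the two samples tends to zero. Every estimator thus has maximum risk at least
$$(1-o(1))\frac{\|f_+-f_-\|^2}4=(1-o(1))(1-1/j)^{2\beta}v_n.$$
Since $j$ is arbitrary, \eqref{eq:lower} follows.
\end{proof}

\section{When the noise has only polynomial moments}\label{sec:heavy}

Over $\cQ_{\rm pol}$, the quadratic risk for the radius is $O(1/n)$ when $\Lambda=0$. The next theorem shows that it does not even tend to zero when $\Lambda>0$, although the radius is identifiable by Theorem \ref{theo:ident}.

\begin{theorem}\label{theo:heavy}
Let $d=2$ and $\Lambda>0$. Let $\cQ'$ be the set of laws in $\cQ_{\rm pol}$ that satisfy (H1). For all $p,T,E>0$ and $c\in(0,1)$,
$$\liminf_{n\to\infty}\ \inf_{\widetilde R}\ \sup_{R\in I,\,f\in\F,\,\Q\in\cQ'}\E_{0,R,f,\Q}|\widetilde R-R|^2>0.$$
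\end{theorem}

\begin{proof}
By scaling, assume that $1$ is interior to $I$. Let $f_0$ be the von Mises density proportional to $e^{\gamma x_1}$, with $\gamma>0$ so small that the inequalities defining $\F$ are strict. Then $\psi_0=\Psi_{f_0}$ is a multiple of $J_0(\sqrt\xi)$, where $\xi=(t_1-i\gamma)^2+t_2^2$. The zeros of $\xi\mapsto J_0(\sqrt\xi)$ are positive and simple. At a real zero of $\psi_0$ we therefore have $t_1=0$, $t_2\neq0$ and $d\xi=-2i\gamma\,dt_1+2t_2\,dt_2$. So $d\psi_0:\R^2\to\C$ is invertible there.

Let $q$ be the density proportional to $(1+|\cdot|^2)^{-(p+3)/2}*\varphi^2$, where $\varphi\neq0$ has a smooth, even, nonnegative and compactly supported Fourier transform. Then $q(x)\asymp(1+|x|)^{-p-3}$, and $\Phi_q$ is nonnegative with compact support. After rescaling, $q$ satisfies the inequalities defining $\cQ_{\rm pol}$ strictly. Let $B$ be an open disc centered at $0$ that contains the support of $\Phi_q$ and has no zero of $\psi_0$ on its boundary. Denote by $t^j$ the finitely many zeros in $B$. Near $t^j$, parametrize the complex curve $\{\psi_0=0\}$ as $z^j(\zeta)$, with $\zeta=z_2-t^j_2$. Fix an integer $k>p+5$.

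\emph{Changing the radius.} For $R$ close to $1$, consider the linear conditions on a complex function $g$:
\begin{equation}\label{eq:jets}
\Psi_g(0)=1,\qquad\partial_\zeta^l\,\Psi_g(Rz^j(\zeta))\big|_{\zeta=0}=0\quad\text{for all $j$ and }0\leq l\leq k+1.
\end{equation}
When $R=1$, they hold for $f_0$, and they prescribe the integrals of $g$ against $1$ and against functions $P_{j,l}(x)e^{it^j\cdot x}$. Here $P_{j,l}$ is a trigonometric polynomial of exact degree $l$, with leading part $(i(z^j)'(0)\cdot x)^l$.

These functions are linearly independent on $\Sp$. Indeed, in the variable $y=x_1+ix_2$, a linear relation reads $\sum_jP_j(y)e^{a_jy+b_j/y}=0$, with Laurent polynomials $P_j$ and distinct $a_j$. It extends to all $y\neq0$. Letting $y\to\infty$ along a ray where the $\re(a_jy)$ are distinct shows that every $P_j$ is zero.

The functionals in \eqref{eq:jets} thus form an invertible system on some finite-dimensional space of trigonometric polynomials, for $R=1$ and hence for $R$ near $1$. So \eqref{eq:jets} has a solution that tends to $f_0$ in $C^\infty$ as $R\to1$. The map $z\mapsto-\overline z$ permutes the curves $z^j$, so the real part $f_R$ of this solution also satisfies \eqref{eq:jets}. It belongs to $\F$ for $R$ near $1$.

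\emph{Compensating with the noise.} Put $\psi_R=\Psi_{f_R}(R\,\cdot)$. Expanding in the holomorphic coordinates $(\psi_0,\zeta)$ near $t^j$, we get
$$\psi_R-\psi_0=\psi_0G_1+\zeta^{k+2}G_2,$$
with $G_1,G_2$ holomorphic and tending uniformly to $0$ as $R\to1$. For real $t$ near $t^j$ we have $|\psi_0(t)|\gtrsim|t-t^j|$, so $\zeta^{k+2}/\psi_0$ is of class $C^k$. Therefore $u=\psi_R/\psi_0$ tends to $1$ in $C^k(B)$. Moreover $u(0)=1$ and $u(-t)=\overline{u(t)}$.

Let $\chi\in C_c^\infty(B)$ be real, even, and equal to $1$ on the support of $\Phi_q$. The inverse Fourier transform $\vartheta$ of $\chi(u-1)$ is real, has integral zero, and satisfies $|\vartheta(x)|\leq o(1)(1+|x|)^{-k}$ as $R\to1$. Since $k>p+5$, we get $|\vartheta*q|\leq o(1)q$. For some fixed $R\neq1$, the function $q_0=q+\vartheta*q$ is thus a probability density satisfying the constraints of $\cQ_{\rm pol}$ strictly, and $\re u>0$ on $B$. As $\Phi_{q_0}=u\Phi_q$, we have $\psi_0\Phi_{q_0}=\psi_R\Phi_q$. The models $(1,f_0,q_0)$ and $(R,f_R,q)$ give the same law to $Y_1$.

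Finally, mix each noise law with a standard Gaussian law of weight $n^{-2}$. The characteristic functions now have positive real part, so both laws belong to $\cQ'$ for large $n$. The laws of the two samples are within $2/n$ in total variation, and the lower limit is at least $(R-1)^2/4$.
\end{proof}

\section{Discussion}\label{sec:discu}

A spherical signal can be separated from the noise with no structural assumption on the dependence between coordinates. For the classes considered here, Theorems \ref{theo:radius} and \ref{theo:density} also answer the two questions about rates raised in \cite{CMG}. Our theorems do not contain those of \cite{CMG}, which allow densities that vanish on part of the sphere and only need a finite variance. Theorem \ref{theo:heavy} shows that a stronger tail condition is unavoidable once independence is dropped. Some condition on the signal is unavoidable too: two laws on different spheres, each with an atom of mass above $1/2$, both satisfy (H1), so either can serve as the noise.

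Several points remain open. We do not know whether an asymmetric density is identifiable under (H1) with no moment assumption, whether the threshold $a>\Lambda/R_{\min}$ is needed for the parametric rate, or whether this rate holds for ellipsoids. Our constants, including $T_0$, come from compactness arguments and are not explicit, and we have not studied the computation of \eqref{eq:est}.

\section{Proofs}\label{sec:proofs}

Put $\nu=d/2-1$ and $\kappa=\sqrt{2\pi}/(2^\nu\Gamma(d/2))$. For $\re r>0$, define
\begin{equation}\label{eq:w}
w_g(r,\theta)=\kappa r^{(d-1)/2}\Psi_g(r\theta)=\sum_{l\geq0}i^l\sqrt{2\pi r}\,J_{l+\nu}(r)\,\Pi_lg(\theta),
\end{equation}
where the expansion is (I) of Section \ref{sec:Bessel}. Multiplication by $r^{(d-1)/2}$ turns $\Delta+1$ into
\begin{equation}\label{eq:polar}
\partial_r^2+r^{-2}\Delta_\Sp+1-(\nu^2-\tfrac14)r^{-2},
\end{equation}
so this operator annihilates $w_g$.

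\subsection{Proof of Lemma \ref{lem:sheets}}\label{subsec:sheets}

Fix $\beta\in((d-1)/2,\beta_0)$. We first show that, as $\re r\to\infty$ with $\im r$ bounded,
\begin{equation}\label{eq:far}
w_g(r,\theta)=g(\theta)e^{i(r-\omega)}+g(-\theta)e^{-i(r-\omega)}+o(1),
\end{equation}
uniformly in $\theta$ and for $g$ in any compact subset of $H^\beta$.

Let $d_l=O((1\vee l)^{d-2})$ be the rank of $\Pi_l$, so that $|\Pi_lg|\leq\sqrt{d_l}\,\|\Pi_lg\|$. For real $r\geq1$,
$$|w_g(r,\theta)|^2\leq\|g\|_{H^\beta}^2\sum_l2\pi rJ_{l+\nu}(r)^2\,d_l\,(1\vee l)^{-2\beta}.$$
The terms with $l+\nu\leq r/2$ have a bounded sum by (III), since $2\beta>d-1$. By (I), the other terms have sum $O(r^{d-1-2\beta})$. Hence $|w_g|\lesssim\|g\|_{H^\beta}$. By (II), \eqref{eq:far} holds for real $r$ and finite sums of spherical harmonics, and the last bound extends it to compact subsets of $H^\beta$. For $r=x+iy$, we have $\Psi_g(r\theta)=\Psi_{\widetilde g}(x\theta)$ with $\widetilde g(\xi)=e^{-y\theta\cdot\xi}g(\xi)$. These functions again range over a compact subset of $H^\beta$, which proves \eqref{eq:far}.

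For $f\in\F$, put $A(\theta)=2\sqrt{f(\theta)f(-\theta)}\geq2m$. Then \eqref{eq:far} reads
\begin{equation}\label{eq:sin}
w_f(r,\theta)=(-1)^{k+1}A(\theta)\sin(r-r_k(\theta))+o(1).
\end{equation}
By Cauchy's inequalities, this expansion may be differentiated in $r$. Rouch\'e's theorem gives the existence, uniqueness and simplicity of $\rho_k$, the estimate $\rho_k-r_k=o(1)$, and the last assertion of the lemma. The implicit function theorem shows that $\rho_k$ is real-analytic. From $\overline{w_f(r,\theta)}=w_f(\overline r,-\theta)$ we get $\rho_k(-\theta)=\overline{\rho_k(\theta)}$. If $f$ is even, then $\rho_k$ is even as well, hence real.

Finally, $r^{-1}\nabla_\theta w_f$ is the projection on $\theta^\perp$ of the vector $(w_{ix_jf})_{j\leq d}$. By \eqref{eq:far}, this vector is a multiple of $\theta$ up to $o(1)$. Hence $\nabla_\theta w_f=o(|r|)$, and $\nabla\rho_k=-\nabla_\theta w_f/\partial_rw_f=o(k)$. \qed

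\subsection{Proof of Proposition \ref{prop:two}}\label{subsec:two}

We first set up Green's formula on a complex shell. Let $\rho^0,\rho^1$ be smooth maps from $\Sp$ to the right half-plane, with $h=\rho^1-\rho^0$ nowhere zero. On $\cM=[0,1]\times\Sp$, with the measure $ds\,d\sigma$, put
$$r(s,\theta)=\rho^0(\theta)+sh(\theta),\qquad D_r=h^{-1}\partial_s,\qquad D_\theta=\nabla-(\nabla r)D_r.$$
Here $\nabla$ is the gradient on $\Sp$ at fixed $s$. A function of $(r,\theta)$ that is holomorphic in $r$ is viewed as a function on $\cM$ by substitution. On such functions, $D_r$ and $D_\theta$ act as $\partial_r$ and $\nabla_\theta$. The operator \eqref{eq:polar} thus becomes
$$\cL=D_r^2+r^{-2}D_\theta\cdot D_\theta+1-(\nu^2-\tfrac14)r^{-2},$$
which is defined on all smooth functions on $\cM$. For a function $\phi$ and a field $V$ tangent to $\Sp$, the identity $\partial_s\nabla r=\nabla h$ gives
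$$h(D_r\phi+D_\theta\cdot V)=\partial_s(\phi-\nabla r\cdot V)+\operatorname{div}(hV).$$
Consequently,
\begin{equation}\label{eq:div}
\int_\cM(D_r\phi+D_\theta\cdot V)\,h=\Big[\int_\Sp(\phi-\nabla r\cdot V)\,d\sigma\Big]_{s=0}^{s=1}.
\end{equation}
Since $D_\theta r=0$, we also have
\begin{equation}\label{eq:green}
v_1\cL v_2-v_2\cL v_1=D_r(v_1D_rv_2-v_2D_rv_1)+D_\theta\cdot\big(r^{-2}(v_1D_\theta v_2-v_2D_\theta v_1)\big).
\end{equation}

From now on $f\in\F$, $\rho^0=\rho_k$ and $\rho^1=\rho_{k+1}$, and $W$ denotes $w_f$ viewed on $\cM$. Thus $\cL W=0$, and $W=0$ on $\partial\cM$. Although $W$ and the coefficients of $\cL$ are complex, $W$ behaves like a first eigenfunction.

\begin{lemma}\label{lem:shell}
For each $k$ large enough depending on $\F$, there are $\delta_0,c_3>0$ such that the following holds for all $f\in\F$ and all real $\lambda\leq\delta_0$. If $v$ is smooth on $\cM$ and vanishes on $\partial\cM$, there is $\alpha\in\C$ with
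$$\|v-\alpha W\|+|\lambda\alpha|\leq c_3\|(\cL+\lambda)v\|.$$
\end{lemma}

\begin{proof}
All $o(1)$ terms refer to $k\to\infty$ and are uniform in $f$, $s$ and $\theta$. Lemma \ref{lem:sheets} gives $h=\pi+o(1)$, $r=k\pi(1+o(1))$ and $\nabla r=o(k)$. The function $W-(-1)^{k+1}A\sin\pi s$ vanishes at $s=0$ and $s=1$, and its derivative in $s$ is $o(1)$ by \eqref{eq:sin}. It is therefore $o(1)\sin\pi s$, so that
\begin{equation}\label{eq:pos}
W^2h=\pi A^2\sin^2(\pi s)\,(1+o(1)).
\end{equation}
In particular, $W$ vanishes only on $\partial\cM$, and to first order, so $v/W$ is smooth on $\cM$.

Let $u,\chi$ be smooth on $\cM$. Apply \eqref{eq:green} to $v_1=W$ and $v_2=Wu$, multiply by $\chi$, and use \eqref{eq:div}. The boundary terms contain the factor $W^2$ and vanish, whence
\begin{equation}\label{eq:form}
-\int_\cM\chi W\,\cL(Wu)\,h=\mathcal E(u,\chi):=\int_\cM W^2h\,\big(D_ru\,D_r\chi+r^{-2}D_\theta u\cdot D_\theta\chi\big).
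\end{equation}
Now $\pi D_r=(1+o(1))\partial_s$ and $\pi r^{-1}D_\theta=(1+o(1))k^{-1}\nabla+o(1)\partial_s$. By \eqref{eq:pos}, the integrand of $\mathcal E(u,\overline u)$ equals
$$\pi^{-1}A^2\sin^2(\pi s)\,\big(|\partial_su|^2+k^{-2}|\nabla u|^2\big)(1+o(1)),$$
uniformly in $u$. Fix $k$ so large that this $o(1)$ and the one in \eqref{eq:pos} have modulus at most $1/2$. Constants may now depend on $k$.

The weight $\sin^2\pi s$ on $[0,1]$ satisfies a Poincar\'e inequality, as one sees by expanding $u\sin\pi s$ in a sine series. So does $\sigma$, and hence so does their product. Therefore
$$\re\mathcal E(u,\overline u)\gtrsim\min_{z\in\C}\|W(u-z)\|^2.$$
By \eqref{eq:pos}, $|\int W^2h|\gtrsim1$. If $\int W^2hu=0$, it follows that $|z|\lesssim|\int W^2h(u-z)|\lesssim\|W(u-z)\|$ for every $z$, and so $\re\mathcal E(u,\overline u)\gtrsim\|Wu\|^2$. Since $0\leq\re(W^2h)\lesssim|W|^2$, there is $\delta_0>0$ such that for all such $u$ and all $\lambda\leq\delta_0$,
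\begin{equation}\label{eq:coer}
\re\Big(\mathcal E(u,\overline u)-\lambda\int_\cM W^2h\,|u|^2\Big)\gtrsim\|Wu\|^2.
\end{equation}

Put $F=(\cL+\lambda)v$, $\alpha=\int vWh/\int W^2h$ and $u=v/W-\alpha$, so that $\int W^2hu=0$. Taking $\chi=1$ in \eqref{eq:form} gives $\int W(\cL v)h=0$. Thus $\lambda\alpha\int W^2h=\int FWh$, and $|\lambda\alpha|\lesssim\|F\|$. Next, $(\cL+\lambda)(Wu)=F-\lambda\alpha W$. Taking $\chi=\overline u$ in \eqref{eq:form} and using \eqref{eq:coer}, we obtain $\|Wu\|\lesssim\|F-\lambda\alpha W\|\lesssim\|F\|$.
\end{proof}

To prove the proposition, apply Lemma \ref{lem:shell} to $v=\kappa r^{(d-1)/2}\Psi_g(\varrho r\theta)$ and $\lambda=\varrho^2-1\leq0$. Since $(\cL+\lambda)v=0$, we get $v=\alpha W$ and $\lambda\alpha=0$. For each $\theta$, the entire functions $r\mapsto\Psi_g(\varrho r\theta)$ and $r\mapsto\alpha\Psi_f(r\theta)$ agree on a segment, hence everywhere. At $r=0$ this gives $\alpha=1$. So $\varrho=1$ and $\Psi_g=\Psi_f$ on $\R^d$. \qed

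\subsection{Proof of Proposition \ref{prop:stab}}\label{subsec:stab}

Fix $k$ as in Lemma \ref{lem:shell}. In setting (G), take it also so large that $\sup_{f,\theta}|\im\rho_j|<\tau R_{\min}$ for $j=k,k+1$. This is possible because $|\im r_j|\leq\Lambda/2$. Put $T_0=(\omega+(k+2)\pi)/R_{\min}$. For $R\in I$, the two sheets $\Sigma_j(f)/R$ then lie in $K$. In setting (G), they lie in a fixed compact subset of its interior.

Consider the connected complex manifold
$$\mathcal U=\{\zeta\in\C^d:\zeta\cdot\zeta=1,\ |\im\zeta|<\epsilon\}\supset\Sp.$$
The map $(f,z)\mapsto\Psi_f(z)$ is continuous and $\F$ is compact. So, for small $\epsilon$, Rouch\'e's theorem shows that $r\mapsto\Psi_f(r\zeta)$ has a unique zero, which is simple, in the unit disc around $r_j(\re\zeta/|\re\zeta|)$. This extends $\rho_k$ and $\rho_{k+1}$ to holomorphic functions on $\mathcal U$, jointly continuous in $(f,\zeta)$. In particular, their derivatives on $\Sp$ and the coefficients of $\cL$ are bounded uniformly over $\F$. In setting (G), we choose $\epsilon$ so that $\rho_j(\zeta)\zeta/R\in K$ for all $\zeta\in\mathcal U$, $f\in\F$ and $R\in I$.

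We need to read spherical harmonic coefficients from values on the shell.

\begin{lemma}\label{lem:coef}
There is $c_4$ such that $\|\Pi_lg\|\leq c_4^{l+1}\,l!\,\|w_g\|_{L^2(\cM)}$ for all $f\in\F$, all complex $g\in L^2(\sigma)$ and all $l\geq0$.
\end{lemma}

\begin{proof}
Let $P$ be a spherical harmonic of degree $l$ and norm $1$, and put $G(r,\theta)=\sqrt r\,N_{l+\nu}(r)P(\theta)$. Bessel's equation gives $\cL G=0$. Let $\chi(s)$ be smooth, equal to $0$ near $s=0$ and to $1$ near $s=1$. By \eqref{eq:div} and \eqref{eq:green}, $\int_\cM w_g\cL(\chi G)h$ is the boundary term of the pair $(w_g,G)$ on the sheet $r=\rho_{k+1}$. The same formulas, used with $\rho^0\equiv1$ and $\rho^1=\rho_{k+1}$, move this term to the sphere $r=1$. By \eqref{eq:w} and (IV),
$$\int_\cM w_g\,\cL(\chi G)\,h=\int_\Sp(w_g\,\partial_rG-G\,\partial_rw_g)\big|_{r=1}\,d\sigma=i^l\sqrt{8/\pi}\int_\Sp gP\,d\sigma.$$
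Since $\cL G=0$, the function $\cL(\chi G)$ is a combination of $G$, $D_rG$ and $D_\theta G$ with bounded coefficients. By (V) and $\|\nabla P\|\lesssim l$, its norm is at most $c^{l+1}l!$ for some constant $c$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

Write $M=M(f,R)$. As $\F$ and $I$ are bounded, we may assume that $M$ is below a small constant. Put $\varrho=R^\star/R$ and $\lambda=\varrho^2-1$. For small $\delta$, the condition $R\geq R^\star-\delta$ implies $\lambda\leq\delta_0$. On the shell of $f$, define
$$v=\kappa r^{(d-1)/2}\Psi_{f^\star}(\varrho r\theta),\qquad\text{so that }(\cL+\lambda)v=0.$$
We claim that there is a smooth function $v_0$ on $\cM$ with
\begin{equation}\label{eq:lift}
v_0=v\ \text{ on }\partial\cM,\qquad\|v_0\|+\|(\cL+\lambda)v_0\|\lesssim M.
\end{equation}

\emph{Setting (S).} The two sheets bound a smooth domain of $\R^d$, and $|\Psi_{f^\star}(\varrho\,\cdot)|\leq M/c$ on them. The harmonic function $H$ with these boundary values is smooth up to the boundary, and $|H|\leq M/c$. Take $v_0=\kappa r^{(d-1)/2}H(r\theta)$. Then $(\cL+\lambda)v_0=\varrho^2v_0$, which gives \eqref{eq:lift}.

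\emph{Setting (G).} For $j\in\{k,k+1\}$, define holomorphic functions on $\mathcal U$ by
$$F(\zeta)=\Psi_{f^\star}(\varrho\rho_j(\zeta)\zeta),\qquad G(\zeta)=\Phi_{\Q^\star}(\rho_j(\zeta)\zeta/R).$$
Then $|FG|\leq M$, and we must divide by $G$, which may have zeros. The moment bound makes $\cQ$ weakly compact and makes $\Q\mapsto\Phi_\Q$ continuous for uniform convergence on $K$. Hence the functions $G$ form a compact family $\mathcal G$ for locally uniform convergence. By assumption, $0\notin\mathcal G$.

Let $G_0\in\mathcal G$ and $\zeta_0\in\mathcal U$. In a chart, $G_0$ is not identically zero on some complex line through $\zeta_0$. This line contains a small disc centered at $\zeta_0$ on whose boundary $|G_0|\geq2\eta$, for some $\eta>0$. For $(G,\zeta)$ near $(G_0,\zeta_0)$, we have $|G|\geq\eta$ on the boundary of the translated disc centered at $\zeta$. The maximum principle then gives $|F(\zeta)|\leq M/\eta$. By a finite covering, $|F|\lesssim M$ on a fixed compact neighborhood of $\Sp$ in $\mathcal U$. Cauchy's inequalities give $\|F\|_{C^2(\Sp)}\lesssim M$. Thus $v_0=(1-s)v(0,\cdot)+sv(1,\cdot)$ satisfies \eqref{eq:lift}.

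\emph{Conclusion.} Lemma \ref{lem:shell}, applied to $v-v_0$, provides $\alpha$ with
$$\|v-\alpha W\|+|\lambda\alpha|\lesssim M.$$
The norm $\|v\|$ is a continuous function of $(f,f^\star,\varrho)$. It is never zero, because $r\mapsto\Psi_{f^\star}(\varrho r\theta)$ is entire and equals $1$ at $0$. By compactness, $\|v\|\gtrsim1$. As $M$ is small, $|\alpha|\gtrsim1$, and so $|R-R^\star|\lesssim|\lambda|\lesssim M$.

It follows that $\|w_{f^\star}-v\|_{L^2(\cM)}\lesssim|\varrho-1|\lesssim M$. The function $g=f^\star-\alpha f$ therefore satisfies $\|w_g\|_{L^2(\cM)}\lesssim M$. Lemma \ref{lem:coef} with $l=0$ gives $|1-\alpha|\lesssim M$. Since $f^\star-f=g+(\alpha-1)f$, the same lemma gives the required bound for every $l$. \qed

\section{Results on Bessel functions}\label{sec:Bessel}

Let $J_\mu$ and $N_\mu$ be the Bessel functions of the first and second kinds, with $\mu=l+\nu$. The following facts are classical, see \cite{SW} for (I) and \cite{Wa} for the others.
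\begin{itemize}
\item[(I)] If $P$ is a spherical harmonic of degree $l$, then $\Psi_P(r\theta)=2^\nu\Gamma(d/2)\,i^lr^{-\nu}J_\mu(r)P(\theta)$. For $r>0$, Parseval's identity for $x\mapsto e^{ir\theta\cdot x}$ then gives $\sum_l2\pi rJ_{l+\nu}(r)^2d_l=\kappa^2r^{d-1}$.
\item[(II)] For fixed $l$, as $r\to+\infty$, $\ i^l\sqrt{2\pi r}\,J_\mu(r)=e^{i(r-\omega)}+(-1)^le^{-i(r-\omega)}+o(1)$.
\item[(III)] For $r>\mu$, $\ J_\mu(r)^2\leq\frac2\pi(r^2-\mu^2)^{-1/2}$ \cite[\S13.74]{Wa}.
\item[(IV)] $J_\mu(r)N_\mu'(r)-J_\mu'(r)N_\mu(r)=2/(\pi r)$.
\item[(V)] $N_{\mu+1}(r)=(2\mu/r)N_\mu(r)-N_{\mu-1}(r)$. By induction and Cauchy's inequalities, on each compact subset of the right half-plane, $|N_{l+\nu}|+|N_{l+\nu}'|\leq c^{l+1}l!$ for some constant $c$.
\end{itemize}

\end{document}
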